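\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{euscript}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\rP}{\sqrt{\bP}}
\newcommand{\rQ}{\sqrt{\bQ}}
\newcommand{\sC}{\EuScript{C}}
\newcommand{\sH}{\EuScript{H}}
\newcommand{\sK}{\EuScript{K}}
\newcommand{\sP}{\EuScript{P}}
\newcommand{\sR}{\EuScript{R}}
\newcommand{\sS}{\EuScript{S}}
\newcommand{\sT}{\EuScript{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Ext}{Ext}

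\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Extreme Points of Spectrahedra\\ without Factorization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Waghmare and Panaretos proved that a positive operator $\bP$ is extreme under the constraints $\Tr \bP\bA_{\alpha} = c_{\alpha}$ iff the operators $\rP\bA_{\alpha}\rP$ span a dense subspace of the self-adjoint trace-class operators on the closure of its range. Their proof rests on a factorization of the even perturbations of $\bP$. We give a proof which needs no factorization. In its place we use the inequality $|\Tr \bQ\bA| \leq \|\rP\bA\rP\|_{1}$ for $\bzero \preceq \bQ \preceq \bP$, obtained by applying the Cauchy--Schwarz inequality twice. The same argument covers real and complex scalars, any family of constraints and all Schatten exponents. The rank characterization and the factorization itself follow as corollaries.
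\end{abstract}

\tableofcontents

\section{Introduction}

Fix a separable Hilbert space $\sH$ over $\bbF = \bbR$ or $\bbC$, together with self-adjoint operators $\bA_{\alpha}$ and real numbers $c_{\alpha}$ indexed by a set $\Lambda$. The positive operators $\bP$ in a given trace ideal which solve
\begin{equation*}
    \Tr \bP\bA_{\alpha} = c_{\alpha} \mbox{ for all } \alpha \in \Lambda
\end{equation*}
form a convex set $\sC$, called a \emph{spectrahedron}. The main theorem of Waghmare and Panaretos \cite[Theorem 3.3]{wp} says that $\bP$ is an extreme point of $\sC$ iff the span of the operators $\rP\bA_{\alpha}\rP$ is dense in the self-adjoint trace-class operators on the closure of the range of $\bP$. Our purpose is to simplify its proof.

For matrices, such criteria are well established and lie behind the rank bounds of semi-definite programming \cite{pataki}. Li and Tam \cite{litam} gave one for correlation matrices, and Chiribella \cite{chiribella} treats general spectrahedra in finite-dimensional algebras. For arbitrary convex sets, Henrion, Kru\v{z}\'ik and Weis \cite[Theorem 2.6]{hkw} express extremality as injectivity of the constraint map on the smallest face containing the point. To apply this to operators, one still has to understand that face.

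In infinite dimensions, the closest predecessor of \cite{wp} is the theorem of Kiukas and Pellonp\"a\"a \cite{kp} on infinite correlation matrices. In both papers, the work lies in showing that density implies extremality, and it is done by writing every $\bH$ with $\bP \pm \bH \succeq \bzero$ as $\rP\bX\rP$. Since $\rP$ need not be injective or have closed range, $\bX$ is built in stages. One defines a form on the range of $\rP$, checks that it is well defined, bounds it by polarization, extends it by continuity and represents it by an operator. The shortest version known to us quotes Douglas's lemma \cite{douglas66}, whose proof contains the same definition and extension steps.

We show that this construction can be left out. The model is the theorem of Douglas \cite{douglas64}, going back to Naimark for the moment problem, that a measure $\mu$ is extreme under moment constraints iff the constraint functions span a dense subspace of $L^{1}(\mu)$. Sufficiency there does not require a Radon--Nikodym derivative, because the bound $|\int f \, d\nu| \leq \|f\|_{L^{1}(\mu)}$ for $0 \leq \nu \leq \mu$ is enough. The operator version of this bound is
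\begin{equation}\label{eqn:domination}
    |\Tr \bQ\bA| \leq \|\rP\bA\rP\|_{1} \quad \mbox{for } \bzero \preceq \bQ \preceq \bP.
\end{equation}
We prove it by starting from $\rQ\bA\rQ$ and replacing $\rQ$ by $\rP$ one side at a time. Neither replacement can decrease the trace norm. Nothing has to be inverted or extended, so the null space and the range of $\bP$ cause no trouble.

We do not claim the inequality itself as new. Its right-hand side is a known noncommutative $L^{1}$ seminorm, and for trace-class $\bA$ on a complex space, \eqref{eqn:domination} follows from Novikov \cite[Theorem 8]{novikov}, whose proof again passes through the construction of $\bX$. The monotonicity of the trace norm is classical, and the passage from extremality to density is the standard argument of \cite{kp, wp}. Our contribution is to prove \eqref{eqn:domination} directly and to use it in place of the factorization.

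Section \ref{sec:background} lists the textbook facts we rely on. The whole proof consists of Lemma \ref{lem:domination} and Theorem \ref{thm:main} in Section \ref{sec:problem}, which also treats finitely many constraints. In Section \ref{sec:applications}, we recover the factorization and the criterion for correlation matrices.

\section{Background and Notation}
\label{sec:background}

A point $\bP$ of a convex set $\sC$ is \emph{extreme}, written $\bP \in \Ext \sC$, if $\bP \pm \bH \in \sC$ forces $\bH = \bzero$. As in \cite{wp}, any $\bH$ with $\bP \pm \bH \in \sC$ is called an \emph{even perturbation} of $\bP$.

All operators are bounded, positive operators are self-adjoint, and $\bQ \preceq \bP$ means that $\bP - \bQ$ is positive. Inner products are linear in the second variable, and $x \otimes x$ is the operator $y \mapsto \langle x, y \rangle x$. We write $\sR(\bT)$ for the range of $\bT$ and put $|\bT| = (\bT^{\ast}\bT)^{1/2}$, so that $\| |\bT|x \| = \|\bT x\|$. For positive $\bP$, the operators $\bP$ and $\rP$ have the same null space, so $\sR(\rP)$ is a dense subspace of $\overline{\sR(\bP)}$. A self-adjoint operator with range in a closed subspace $\sK$ vanishes on $\sK^{\perp}$, and we identify it with an operator on $\sK$.

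For $1 \leq p < \infty$, the \emph{trace ideal} $\sS_{p}$ consists of the compact $\bT$ with $\Tr |\bT|^{p} < \infty$. The trace norm is $\|\bT\|_{1} = \sum_{j} \langle e_{j}, |\bT| e_{j} \rangle$, computed in any orthonormal basis. The symbol $\sS_{\infty}$ may be read as the compact operators, as in \cite{wp}, or as all bounded operators. Everything below holds under either reading. The positive elements of $\sS_{q}$ are denoted by $\sP_{q}$.

Besides the Hahn--Banach theorem, we use three standard facts \cite[Chapter 3]{simon}, which also belong to the background of \cite{wp}. The first two pass to real spaces by complexification, and the third is recorded for both fields in \cite[Lemma 2]{kp}.
\begin{enumerate}
    \item[(a)] Let $1/p + 1/q = 1$, $\bA \in \sS_{p}$, $\bP, \bQ \in \sP_{q}$, and let $\bX$ be bounded. As $\rP, \rQ \in \sS_{2q}$, H\"older's inequality gives $\rP\bX\rP \in \sS_{q}$ and $\rP\bA\rQ \in \sS_{1}$, and cyclicity of the trace gives
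    \begin{equation}\label{eqn:cyclic}
        \Tr (\rP\bX\rP)\bA = \Tr (\rP\bA\rP)\bX.
    \end{equation}
    \item[(b)] If $\bT \in \sS_{1}$, then $|\Tr \bT| \leq \|\bT\|_{1} = \|\bT^{\ast}\|_{1}$, and $\sH$ has an orthonormal basis of eigenvectors of $|\bT|$.
    \item[(c)] Every continuous linear functional on the real Banach space of self-adjoint trace-class operators on a Hilbert space $\sK$ has the form $\bT \mapsto \Tr \bT\bX$ for a bounded self-adjoint $\bX$ on $\sK$.
\end{enumerate}

\section{Problem Statement and Results}
\label{sec:problem}

Take $p, q \in [1, \infty]$ with $1/p + 1/q = 1$, any family $\{\bA_{\alpha}\}_{\alpha \in \Lambda}$ of self-adjoint operators in $\sS_{p}$, and real numbers $c_{\alpha}$. Put
\begin{equation}\label{eqn:spectrahedron}
    \sC = \Big\{ \bP \in \sP_{q} ~\Big|~ \Tr \bP\bA_{\alpha} = c_{\alpha} \mbox{ for all } \alpha \in \Lambda \Big\}.
\end{equation}
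The setting of \cite{wp} is $p < \infty$. The endpoint $p = \infty$, which allows the constraint $\Tr \bP = 1$ on density operators, needs no extra argument. Spans are taken over $\bbR$, and $\sT(\bP)$ denotes the real Banach space of self-adjoint trace-class operators with range in $\overline{\sR(\bP)}$. By (a), it contains $\rP\bA\rP$ for every self-adjoint $\bA \in \sS_{p}$.

\subsection{Domination and the Trace Norm}

The following estimate is all that we need to know about the operators lying below $\bP$.

\begin{lemma}[Domination]\label{lem:domination}
    If $\bP, \bQ \in \sP_{q}$ satisfy $\bQ \preceq \bP$ and $\bA \in \sS_{p}$ is self-adjoint, then $|\Tr \bQ\bA| \leq \|\rP\bA\rP\|_{1}$.
\end{lemma}

\begin{proof}
    Let $\bB$ be $\bA\rQ$ or $\bA\rP$. Then $\bS = \rQ\bB$ and $\bT = \rP\bB$ are trace-class, and $\bQ \preceq \bP$ gives $\|\bS x\| \leq \|\bT x\|$ for all $x$. In an orthonormal eigenbasis $\{e_{j}\}$ of $|\bT|$, the Cauchy--Schwarz inequality yields
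    \begin{equation*}
        \|\bS\|_{1} = \sum_{j} \langle e_{j}, |\bS| e_{j} \rangle \leq \sum_{j} \|\bS e_{j}\| \leq \sum_{j} \|\bT e_{j}\| = \|\bT\|_{1}.
    \end{equation*}
    Use this for both choices of $\bB$, taking an adjoint in between:
    \begin{equation*}
        |\Tr \bQ\bA| \leq \|\rQ\bA\rQ\|_{1} \leq \|\rP\bA\rQ\|_{1} = \|\rQ\bA\rP\|_{1} \leq \|\rP\bA\rP\|_{1}. \qedhere
    \end{equation*}
\end{proof}

\subsection{General Characterization}

We can now prove \cite[Theorem 3.3]{wp} by a single cycle of implications.

\begin{theorem}[General Characterization]\label{thm:main}
    For $\sC$ as in \eqref{eqn:spectrahedron} and $\bP \in \sC$, the following are equivalent:
    \begin{enumerate}
        \item $\bP \in \Ext \sC$;
        \item the only bounded self-adjoint $\bX$ with $\sR(\bX) \subset \overline{\sR(\bP)}$ and
        \begin{equation*}
            \Tr \rP\bA_{\alpha}\rP\bX = 0 \mbox{ for all } \alpha \in \Lambda
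        \end{equation*}
        is $\bX = \bzero$;
        \item $\Span \{\rP\bA_{\alpha}\rP\}_{\alpha \in \Lambda}$ is dense in $\sT(\bP)$ in the trace norm.
    \end{enumerate}
\end{theorem}

\begin{proof}
    $1 \Rightarrow 2$. Take such an $\bX$, scaled so that $\|\bX\| \leq 1$. The operators $\bP \pm \rP\bX\rP = \rP(\bI \pm \bX)\rP$ lie in $\sP_{q}$ and satisfy the constraints by \eqref{eqn:cyclic}. Extremality gives $\rP\bX\rP = \bzero$. So $\langle u, \bX v \rangle = 0$ for all $u, v$ in the dense subspace $\sR(\rP)$ of $\overline{\sR(\bP)}$, and $\bX = \bzero$.

    $2 \Rightarrow 3$. By (c), statement 2 says that no nonzero continuous linear functional on $\sT(\bP)$ vanishes on the span. The span is then dense by the Hahn--Banach theorem.

    $3 \Rightarrow 1$. Suppose that $\bP \pm \bH \in \sC$, so that $\Tr \bH\bA = 0$ for every $\bA \in \Span\{\bA_{\alpha}\}_{\alpha \in \Lambda}$. The positive operators $\frac{1}{2}(\bP \pm \bH)$ have sum $\bP$ and difference $\bH$. Applying Lemma \ref{lem:domination} to each of them gives, for all such $\bA$ and all $x \in \sH$,
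    \begin{equation*}
        |\langle x, \bH x \rangle| = |\Tr \bH(x \otimes x - \bA)| \leq 2 \, \big\| \rP(x \otimes x)\rP - \rP\bA\rP \big\|_{1}.
    \end{equation*}
    By density, a suitable $\bA$ makes the right-hand side as small as we please. Thus $\langle x, \bH x \rangle = 0$ for all $x$, and the self-adjoint operator $\bH$ is zero.
\end{proof}

\begin{remark}
    The duality (c) enters only in $2 \Rightarrow 3$, just as it does in \cite{kp, wp}. The implication $3 \Rightarrow 1$, for which those papers construct the factorization, now uses no representation or extension theorem.
\end{remark}

\subsection{Finite Number of Constraints}

With finitely many constraints, density becomes a count of dimensions, and we obtain \cite[Theorem 3.5]{wp} by the Gram matrix argument used there. Let $d(r)$ be the real dimension of the space of self-adjoint $r \times r$ matrices, which is $r(r+1)/2$ for $\bbF = \bbR$ and $r^{2}$ for $\bbF = \bbC$.

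\begin{corollary}[Rank Characterization]\label{cor:rank}
    Let $\Lambda = \{1, \dots, n\}$, $\bP \in \sC$ and $r = \rank \bP$. Then $\bP \in \Ext \sC$ iff $r < \infty$ and
    \begin{equation*}
        \rank \left[ \Tr \bP\bA_{i}\bP\bA_{j} \right]_{i,j=1}^{n} = d(r).
    \end{equation*}
    In particular, every extreme point satisfies $d(r) \leq n$.
\end{corollary}

\begin{proof}
    The span of the $n$ operators $\rP\bA_{j}\rP$ is closed, so it is dense in $\sT(\bP)$ iff the two spaces have the same dimension. The dimension of $\sT(\bP)$ is $d(r)$ for finite $r$ and is infinite otherwise. The dimension of the span is the rank of the Gram matrix for the real inner product $(\bS, \bT) \mapsto \Tr \bS\bT$. By \eqref{eqn:cyclic}, this matrix has entries $\Tr \bP\bA_{i}\bP\bA_{j}$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Factorization of Even Perturbations}

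The factorization \cite[Theorem 3.1]{wp}, which was the starting point of the original proof, can now be deduced by choosing constraints that confine $\sC$ to a line.

\begin{corollary}[Douglas Factorization]
    Let $\bP$ be positive and $\bH$ self-adjoint. Then $\bP \pm \bH \succeq \bzero$ iff $\bH = \rP\bX\rP$ for a self-adjoint $\bX$ with $\sR(\bX) \subset \overline{\sR(\bP)}$ and $\|\bX\| \leq 1$.
\end{corollary}

\begin{proof}
    If $\bH$ has this form, then $\bP \pm \bH = \rP(\bI \pm \bX)\rP \succeq \bzero$. Conversely, let $\bP \pm \bH \succeq \bzero$, where we may assume $\bH \neq \bzero$. Take $p = 1$ and read $\sS_{\infty}$ as all bounded operators. Let $\sC$ consist of the positive $\bQ$ such that $\Tr \bQ\bA = \Tr \bP\bA$ for every self-adjoint $\bA \in \sS_{1}$ with $\Tr \bH\bA = 0$.

    Since $\bP \pm \bH \in \sC$, Theorem \ref{thm:main} provides a nonzero $\bX$ violating statement 2. The operator $\bG = \rP\bX\rP$ is nonzero, as in the proof of $1 \Rightarrow 2$. By \eqref{eqn:cyclic}, the real functional $\bA \mapsto \Tr \bG\bA$ on the self-adjoint part of $\sS_{1}$ vanishes on the kernel of $\bA \mapsto \Tr \bH\bA$, so it is a multiple of the latter. Testing on $\bA = x \otimes x$ shows that $\bG$ is a nonzero real multiple of $\bH$, and we rescale $\bX$ so that $\bG = \bH$. Finally, $|\langle \rP x, \bX \rP x \rangle| = |\langle x, \bH x \rangle| \leq \|\rP x\|^{2}$ for all $x$, which gives $\|\bX\| \leq 1$.
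\end{proof}

\subsection{Correlation Matrices}

The $n \times n$ correlation matrices form the spectrahedron with $\sH = \bbF^{n}$, $\bA_{j} = e_{j} \otimes e_{j}$ and $c_{j} = 1$, where $\{e_{j}\}$ is the standard basis. Write $\odot$ for the entrywise product and $\overline{\bP}$ for the entrywise conjugate of $\bP$.

\begin{corollary}[Extreme Correlation Matrices]
    A correlation matrix $\bP$ of rank $r$ is extreme iff $\rank (\bP \odot \overline{\bP}) = d(r)$.
\end{corollary}

\begin{proof}
    Here $\Tr \bP\bA_{i}\bP\bA_{j} = \bP_{ij}\bP_{ji} = |\bP_{ij}|^{2}$, so Corollary \ref{cor:rank} applies.
\end{proof}

\begin{remark}
    The criterion is stated in \cite[Corollary 4.1]{wp} with $\bP \odot \bP$, but over $\bbC$ the conjugate is needed. Let $\bP$ be the Gram matrix of $e_{1}$, $e_{2}$, $(e_{1} + e_{2})/\sqrt{2}$ and $(e_{1} + ie_{2})/\sqrt{2}$ in $\bbC^{2}$. It has rank $2$ and $\det (\bP \odot \overline{\bP}) = 1/4$, so it is extreme. However, if $u$ and $v$ span its column space, then the columns of $\bP \odot \bP$ are complex linear combinations of $u \odot u$, $u \odot v$ and $v \odot v$. Hence $\rank (\bP \odot \bP) \leq 3 < d(2)$.
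\end{remark}

\end{document}
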